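\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\eqdef}{:=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Importance Sampling for Minibatches from Local Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling replaces the largest smoothness constant of $n$ convex
losses by their average. It still charges each example for its worst curvature
anywhere in space, although only a few examples may be curved at any one point.
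We study the condition number $\kappa$ obtained by averaging the curvature over
the examples first and maximizing over the point afterwards. It can be $n$
times smaller. The sampling that exploits it changes with the iterate and takes
a pass over the data to compute, and existing guarantees give only
$\tilde O(n\sqrt\kappa)$ gradient evaluations, the cost of a batch method. We
propose an adaptive importance sampling for minibatches that needs
$\tilde O(n\kappa^{1/3}+\kappa)$ evaluations. It uses an ordinary first-order
oracle and no per-example constants. We also prove that every randomized method
needs $\Omega(n\kappa^{1/3})$ evaluations, and that every method with a fixed
sampling needs $\Omega(n\sqrt\kappa)$, even when all smoothness constants are
known exactly. Hence the optimal number of minibatch rounds is
$\tilde\Theta(n\kappa^{1/3}/\tau)$ for all $\kappa\le n^{3/2}$ and all
minibatch sizes $\tau\le n/\kappa^{2/3}$.
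\end{abstract}

\section{Introduction}

Training a supervised model usually means minimizing an average of $n$ losses,
one for each example. A stochastic method looks at a few examples per step, so
it must decide which ones deserve attention. The right decision depends on the
current predictor. In classification, an example near the decision boundary
has a strongly curved loss, while the same example far from the boundary has a
loss that is almost linear. A method with a variance-reducing shift, such as
SVRG \cite{SVRG}, has no reason to sample a linear loss at all. Thus importance
moves from example to example during training. This paper is about the cost of
following it.

\subsection{Strategies for choosing the probabilities}

Existing work takes one of three routes: i) fixed probabilities, ii) exact
adaptive probabilities, and iii) estimated probabilities.

With \emph{fixed probabilities}, example $i$ is drawn in proportion to its
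global smoothness constant $L_i$. The rate then depends on the average of these
constants and not on their maximum \cite{XiaoZhang,ZhaoZhang,NSW}. The movement
of importance is ignored.

\emph{Exact adaptive probabilities} are proportional to the current gradient
norms or dual residuals \cite{ZhaoZhang,AdaSDCA}. They give the best iteration
counts, but every iteration requires a pass over the data.

\emph{Estimated probabilities} aim for the benefit without this expense. The
estimates come from stale or approximate gradient norms \cite{Alain,KF}, line
searches \cite{SAGNUS}, bounds available for structured losses \cite{VLZ,SRJ},
or online learning \cite{Namkoong,Borsos,ElHanchi,ZLK}. For general losses, the
resulting guarantees involve either uniform bounds on the individual losses or
the regret of the sampler. For example, the rates of Zhao, Lyu and Kolar
\cite{ZLK} contain the accumulated difference between the variances of the
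learned and the fixed sampling as an additive term.

\subsection{Combining adaptivity with minibatching}

Csiba and Richt\'arik \cite{CR} made importance sampling work for minibatches
by introducing \emph{bucket samplings}, which draw one example from each of
$\tau$ groups. Fixed importance samplings for minibatches are now available for
SAGA and for accelerated methods as well \cite{QQR,HR,Katyusha}. All of these
results are stated in terms of global smoothness. To our knowledge, no published
method, serial or minibatch, improves on batch accelerated gradient descent when
only the average curvature at each point is bounded.

\section{Contributions}

Let $\mu$ be the strong convexity constant. For twice continuously
differentiable losses $f_i$, compare
\[
\bar\kappa=\frac1\mu\cdot\avg\sup_w\|\nabla^2f_i(w)\|
\qquad\text{with}\qquad
\kappa=\frac1\mu\cdot\sup_w\avg\|\nabla^2f_i(w)\|.
\]
The first number governs fixed importance sampling. The second governs a
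sampling that always knows where the curvature is. They satisfy
$\kappa\le\bar\kappa\le n\kappa$. We determine the first-order complexity in
terms of $\kappa$, up to logarithmic factors, for all $\kappa\le n^{3/2}$; see
Table~\ref{tab:summary}. For normalized data, this range includes the usual
regularization levels $1/\sqrt n$ and $1/n$. The optimal method parallelizes
linearly up to minibatch size $n/\kappa^{2/3}$ at least. In the worst case it
beats every fixed sampling by the factor $\kappa^{1/6}$.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Bound & Worst case given $\kappa$\\ \hline
Fixed importance sampling \cite{XiaoZhang,CR} & $n+\bar\kappa$ & $n\kappa$\\ \hline
The same, accelerated \cite{Katyusha} & $n+\sqrt{n\bar\kappa}$ & $n\sqrt\kappa$\\ \hline
Batch accelerated gradient \cite{Nesterov} & $n\sqrt{\kappa_P}$ & $n\sqrt\kappa$\\ \hline\hline
Corollary~\ref{cor:acc} & \multicolumn{2}{c|}{$n\kappa^{1/3}+n^{3/4}\sqrt\kappa$}\\ \hline
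Lower bound, all methods (Theorem~\ref{thm:lower}) & \multicolumn{2}{c|}{$n\kappa^{1/3}+\sqrt{n\kappa}$}\\ \hline
Lower bound, fixed samplings (Theorem~\ref{thm:lower}) & \multicolumn{2}{c|}{$n\sqrt\kappa$}\\ \hline
\end{tabular}
\caption{Gradient evaluations, without constants and logarithms. Here
$\kappa_P\le\kappa$ is the condition number of the objective itself. The term
$n\kappa^{1/3}$ dominates when $\kappa\le n^{3/2}$.}
\label{tab:summary}
\end{table}

The upper bound is the main result. The obstacle is that local curvature has no
stability: an arbitrarily short step can transfer all of it to different
examples. We therefore do not try to predict it. Each example receives a
\emph{budget}, and its gradient is followed along the ray from a reference point
to the iterate only until the budget is spent. When examples are sampled in
proportion to their budgets, the variance is as small as under the ideal
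sampling, up to a logarithm, \emph{however the budgets are distributed}
(Theorem~\ref{thm:var}). A poor distribution causes bias instead. We show that
$\tilde O(\kappa^{1/3})$ passes suffice to control this bias.

\paragraph{Relation to earlier techniques.}
The closest result concerns a different problem. The maximum of $n$ Lipschitz
convex functions can be minimized with $\tilde O(n\epsilon^{-2/3}+\epsilon^{-2})$
evaluations, and this is optimal \cite{CJJS,ACJJS}. Those methods rely on softmax
weights being nearly constant on small balls, which has no analogue here. Our
lower bound adapts the hidden chains of \cite{WS,CJJS}. We learn the budgets by
Clarkson's multiplicative reweighting \cite{Clarkson}. Searching along a ray
towards a reference point is also the basis of Renegar's radial methods
\cite{Renegar}, and our midpoint step resembles Lookahead \cite{Lookahead}.

\section{The Problem}

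We consider
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\left[P(w)\eqdef\avg f_i(w)\right],
\end{equation}
where each $f_i$ is convex and differentiable and $P$ is $\mu$-strongly convex.
Let $w^*$ be the minimizer and $P^*=P(w^*)$. The \emph{local smoothness}
$L_i(x,y)$ is the smallest nonnegative number for which
\begin{equation}\label{eq:local}
\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_i(x,y)\,\ip{\nabla f_i(x)-\nabla f_i(y)}{x-y}.
\end{equation}
Our only further assumption is that these numbers exist and that
\begin{equation}\label{eq:assumption}
\avg L_i(x,y)\le L\qquad\text{for all }x,y\in\R^d.
\end{equation}
Since $\|\nabla f_i(x)-\nabla f_i(y)\|\le L_i(x,y)\|x-y\|$, the objective is
$L_P$-smooth for some $L_P\le L$. From now on $\kappa\eqdef L/\mu$ and
$\kappa_P\eqdef L_P/\mu$. The method is given $\mu$, $L$ and $L_P$; the choice
$L_P=L$ is always allowed.

If $f_i$ is $L_i$-smooth, then $L_i(x,y)\le L_i$ by cocoercivity. If $f_i$ is
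twice continuously differentiable, then $L_i(x,y)$ is at most the mean of
$\|\nabla^2f_i\|$ over the segment $[x,y]$. Hence \eqref{eq:assumption} holds
with $L=\sup_w\avg\|\nabla^2f_i(w)\|$. For the losses
$f_i(w)=\phi_i(\bX_{:i}^\top w)+\frac\lambda2\|w\|^2$ of \cite{CR}, this reads
\[
L=\lambda+\sup_w\avg\phi_i''(\bX_{:i}^\top w)\|\bX_{:i}\|^2 .
\]
To see how large the gain can be, let
\begin{equation}\label{eq:H}
H(y)\eqdef\int_0^y\min\{t_+,1\}\,dt,\qquad t_+\eqdef\max\{t,0\}.
\end{equation}
The smoothed hinge losses $H(y-i)$, $i\in[n]$, all have smoothness constant $1$.
They are curved on disjoint intervals, so they satisfy \eqref{eq:assumption}
with $L=1/n$. We shall also use that local smoothness is subadditive over sums of
convex functions, which follows from the Cauchy--Schwarz inequality.

An \emph{evaluation} returns $f_i(w)$ and $\nabla f_i(w)$ for one index and one
point. For a minibatch size $\tau\in[n]$, a \emph{round} consists of at most
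$\tau$ evaluations at a common point. A \emph{pass} takes $\lceil n/\tau\rceil$
rounds.

\section{Bucket Sampling with Budgets}\label{sec:sampling}

\subsection{Ideal importance sampling}

Suppose we could draw $i$ with probability $p_i$ proportional to $L_i(x,y)$.
Then \eqref{eq:local} and \eqref{eq:assumption} would give
\[
\E\left\|\frac{\nabla f_i(x)-\nabla f_i(y)}{np_i}\right\|^2
\le L\,\ip{\nabla P(x)-\nabla P(y)}{x-y}.
\]
Fixed importance sampling gives the same inequality with $\avg L_i$ in place of
$L$. We want a bound that involves $L$ and does not require knowing the numbers
$L_i(x,y)$.

\subsection{Radial clipping}

Our method works in stages. A stage starts from a reference point, which we
translate to the origin, and from a number $\Delta>0$ with $P(0)-P^*\le\Delta$.
Put
\[
R\eqdef\sqrt{2\Delta/\mu},\qquad Q\eqdef\{w:\|w\|\le R\},\qquad
J\eqdef\max\{16,\lceil\log_2(n\kappa)\rceil\}.
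\]
By strong convexity, $w^*\in Q$. For $w\in Q$, let $x_0=0$ and
$x_l=2^{l-J}w$ for $l\in[J]$. Define the gradient increments along this ray and
their \emph{costs} by
\[
d_{il}\eqdef\nabla f_i(x_l)-\nabla f_i(x_{l-1}),\qquad
e_{il}\eqdef\ip{d_{il}}{x_l-x_{l-1}}\ge0 .
\]
The first increment is always cheap:
\begin{equation}\label{eq:first}
e_{i1}\le nL\|x_1\|^2\le 8n\kappa\Delta/4^J\le\Delta .
\end{equation}

\begin{definition}[Radial clipping]\label{def:clip}
Given a budget $c_i\ge2\Delta$, let $s\in[J]$ be the largest index with
$\sum_{l\le s}e_{il}\le c_i$. Set $\omega_{il}=1$ for $l\le s$. If $s<J$, choose
$\omega_{i,s+1}\in[0,1)$ so that $\sum_{l\le s+1}\omega_{il}e_{il}=c_i$, and set
$\omega_{il}=0$ for $l>s+1$. The \emph{clipped increment} and the
\emph{overshoot} are
\[
h_i(w,c_i)\eqdef\sum_{l=1}^J\omega_{il}d_{il},\qquad
m_i(w,c_i)\eqdef(2^{J-s}-2)_+ .
\]
\end{definition}

If the budget covers the whole ray, then $h_i=\nabla f_i(w)-\nabla f_i(0)$ is the
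usual SVRG correction. A large overshoot means that the budget ran out close to
the origin.

\subsection{The sampling}

Let $p_i=c_i/\sum_jc_j$ and split $[0,1)$ into intervals of lengths
$p_1,\dots,p_n$, one per example. The \emph{buckets} are the intervals
$[\frac{b-1}\tau,\frac b\tau)$, $b\in[\tau]$. Independently draw a uniform point
from each bucket $b$, and let $i_b$ be the example whose interval contains it.
This is the bucket sampling of \cite{CR}, except that an example may be shared
between buckets, as in stratified resampling \cite{Kitagawa}. Our estimator is
\begin{equation}\label{eq:est}
\boxed{\;\hat g=\nabla P(0)+\frac1\tau\sum_{b=1}^\tau\frac{h_{i_b}(w,c_{i_b})}{np_{i_b}}\;}
\end{equation}
Once $\nabla P(0)$ is known, it takes $J+1$ rounds to compute. The next result
plays the role that the ESO inequality plays in \cite{CR}.

\begin{theorem}\label{thm:var}
Let $w\in Q$ and let $c_1,\dots,c_n\ge2\Delta$ be arbitrary budgets with average
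$\bar c$. Then $\E[\hat g]=\nabla P(0)+\avg h_i(w,c_i)$ and
\[
\E\|\hat g\|^2\le2\|\nabla P(0)\|^2+J\bar c\left(\frac L\tau+2L_P\right).
\]
\end{theorem}

\section{The Algorithm}

It remains to choose the budgets. Set
\[
\rho\eqdef\sqrt{\frac{\Delta}{JL}},\qquad W\eqdef2\kappa^{1/3},\qquad
r\eqdef W\rho,\qquad K\eqdef\lceil400JW\rceil .
\]
Let $T$ be the least multiple of $K$ with $T\ge10^8J(\kappa/\tau+\kappa_P)$, and
let $\eta\eqdef240/(\mu T)$. The constants are chosen to keep the proof short.
For $x\in\R^d$ define
\[
B_i(x)\eqdef f_i(0)-f_i(x)+\ip{\nabla f_i(x)}{x}\ge0,\qquad
G_i(x)\eqdef\rho\,\|\nabla f_i(x)-\nabla f_i(0)\| .
\]
Thus $B_i(x)$ is the amount by which the tangent of $f_i$ at $x$ underestimates
$f_i(0)$. We write $\Pi$ for the projection onto $Q$.

\begin{algorithm}[!ht]
\caption{One run of minibatch SGD with learned budgets}\label{alg:run}
\begin{algorithmic}
\STATE \textbf{Input:} reference point (the origin) and bound $\Delta$
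\STATE \textbf{Initialization:} $w=\bar w=0$, $\pi_1=\dots=\pi_n=1$; compute $\nabla P(0)$
\STATE Throughout, $\bar x$ stands for $\bar w/W$
\FOR{$t=1,\dots,T$}
\STATE $w_t=w$, \quad $q_{it}=\pi_i/\sum_j\pi_j$, \quad
$c_{it}=2\big(\Delta+B_i(\bar x)+G_i(\bar x)+150\,n\Delta q_{it}\big)$
\STATE Draw $\hat g_t$ by \eqref{eq:est} at $w_t$ with budgets $c_{it}$, and set $w\leftarrow\Pi(w_t-\eta\hat g_t)$
\IF{$\|w-\bar w\|>r$}
\STATE \emph{Move:} replace both $w$ and $\bar w$ by $(w+\bar w)/2$
\WHILE{$\ip{\nabla P(\bar x)}{\bar x}>\Delta$}
\STATE \emph{Move:} replace both $w$ and $\bar w$ by $\Pi\big(\bar w-r\nabla P(\bar x)/\|\nabla P(\bar x)\|\big)$
\ENDWHILE
\ENDIF
\IF{$t$ is a multiple of $T/K$}
\STATE \emph{Audit:} draw $t'$ uniformly from $\{t-T/K+1,\dots,t\}$
\STATE $\pi_i\leftarrow\pi_i\big(1+\min\{m_i(w_{t'},c_{it'})/W,\,1\}\big)$ for all $i\in[n]$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\frac1{3T}\sum_{t=1}^Tw_t$. If a $(K+1)$st move is ever required, stop and output $0$.
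\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:run} keeps the iterate within distance $r$ of a center
$\bar w$. The budgets have a short-term part, recomputed by one pass whenever the
center moves, and a long-term part $q_{it}$, which grows for examples that
overshoot at an audit. Between moves and audits the sampling does not change.
Since $t'$ can be drawn in advance, the method needs to store only $O(n)$ numbers
and $O(1)$ vectors besides the current minibatch.

\subsection{Complexity}

The full method starts from $w^{(0)}$ and a bound
$\Delta^{(0)}\ge P(w^{(0)})-P^*$, for instance
$\|\nabla P(w^{(0)})\|^2/(2\mu)$. It performs
$S\eqdef\lceil6\ln(\Delta^{(0)}/\epsilon)\rceil$ stages. A stage makes
$\lceil\ln(S/\delta)\rceil$ independent runs of Algorithm~\ref{alg:run}. Among
their outputs and the old reference point, the one with the least value of $P$
becomes the new reference point, and $\Delta$ is multiplied by $5/6$.

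\begin{theorem}\label{thm:main}
Assume \eqref{eq:assumption}, and let $\tau\in[n]$,
$0<\epsilon\le\Delta^{(0)}/2$ and $0<\delta\le1/2$. With probability at least
$1-\delta$, the final reference point $w$ satisfies $P(w)-P^*\le\epsilon$. The
number of rounds is always
\[
O\!\left(\left(\frac{n\kappa^{1/3}+\kappa}{\tau}+\kappa_P\right)J^2S\log\frac S\delta\right).
\]
In particular, it is $\tilde O(n\kappa^{1/3}/\tau)$ whenever $\tau\le n/\kappa^{2/3}$.
\end{theorem}

For very large $\kappa$, an accelerated outer loop reduces the term that is
linear in $\kappa$.

\begin{corollary}\label{cor:acc}
For all $n$ and $\kappa$, problem \eqref{eq:problem} can be solved to expected
accuracy $\epsilon$ with $\tilde O(n\kappa^{1/3}+n^{3/4}\sqrt\kappa)$ evaluations.
\end{corollary}

\section{Lower Bounds}

We now allow arbitrary randomized methods, which may evaluate any example at any
point. A method has a \emph{fixed sampling} if the sequence of indices it
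evaluates is generated without looking at the answers. The sequence may depend on
the constants $L_i$ and may be correlated in any way. This covers minibatches
drawn from any prescribed distribution, periodic full passes and random
reshuffling.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge1$
and $\kappa\ge290$ there are distributions over problems \eqref{eq:problem}, in
sufficiently high dimension, that satisfy \eqref{eq:assumption} with $\mu=1$ and
$L=\kappa$, and on which the probability of returning $w$ with
$P(w)-P^*\le\frac12(P(0)-P^*)$ is at most $1/3$ for, respectively,
\begin{itemize}
\item[(a)] every method making at most $c\,(n\kappa^{1/3}+\sqrt{n\kappa})$ evaluations;
\item[(b)] every method with a fixed sampling making at most $c\,n\sqrt\kappa$ evaluations.
\end{itemize}
In both cases all examples have exactly the same smoothness constant, and the
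method may know it.
\end{theorem}

\subsection{Conclusion}

A round contains at most $\tau$ evaluations. Theorems~\ref{thm:main}
and~\ref{thm:lower} therefore show that the optimal number of rounds is
\[
\tilde\Theta\!\left(\frac{n\kappa^{1/3}}{\tau}\right)
\qquad\text{for }290\le\kappa\le n^{3/2}\text{ and }1\le\tau\le n/\kappa^{2/3}.
\]
In this range, following the importance of the examples costs about
$\kappa^{1/3}$ passes in the worst case, and ignoring its movement costs about
$\kappa^{1/2}$.

We have not settled the complexity outside this range. For $\kappa>n^{3/2}$ our
bounds on the number of evaluations differ by a factor of up to $n^{1/4}$, and
for larger minibatches the term $\kappa_P$ is not accelerated. The results are
also worst-case statements. When the $L_i$ are known and their average is close
to $L$, fixed importance sampling remains the better choice. We make no claim
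about the practical performance of Algorithm~\ref{alg:run}.

\section{Proofs of the Upper Bounds}

We use the notation of Section~\ref{sec:sampling} and write
\begin{equation}\label{eq:B}
B(x)\eqdef\avg B_i(x)=P(0)-P(x)+\ip{\nabla P(x)}{x}.
\end{equation}
The tangent of $f_i$ at $z$ is $u\mapsto f_i(0)-B_i(z)+\ip{\nabla f_i(z)}{u}$,
so convexity gives
\begin{equation}\label{eq:tangent}
\ip{\nabla f_i(z)}{u}\le f_i(u)-f_i(0)+B_i(z)\qquad\text{for all }u,z.
\end{equation}
Taking $u=x$ and using the definition of $B_i(x)$, we get
\begin{equation}\label{eq:three}
\ip{\nabla f_i(z)-\nabla f_i(x)}{x}\le B_i(z)-B_i(x)\qquad\text{for all }x,z.
\end{equation}
For $l\ge2$ we have $x_l-x_{l-1}=x_{l-1}=x_l/2$. Applying \eqref{eq:three} to
$x_l$ and $x_{l-1}$ in both orders yields
\begin{equation}\label{eq:cost}
e_{il}\le B_i(x_l)-B_i(x_{l-1})\le2e_{il},\qquad 2\le l\le J.
\end{equation}
Finally, let $\Lambda_i\eqdef\sum_{l=1}^JL_i(x_l,x_{l-1})$. By \eqref{eq:local},
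\eqref{eq:assumption} and the Cauchy--Schwarz inequality, any weights
$\omega_{il}\in[0,1]$ satisfy
\begin{equation}\label{eq:size}
\Big\|\sum_{l=1}^J\omega_{il}d_{il}\Big\|^2\le\Lambda_i\sum_{l=1}^J\omega_{il}e_{il},
\qquad\text{and}\qquad\avg\Lambda_i\le JL.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:var}}

Write $h_i=h_i(w,c_i)$. Example $i$ is drawn $\tau p_i$ times in expectation,
which gives the formula for the mean. Since $\sum_l\omega_{il}e_{il}\le c_i$,
\eqref{eq:size} gives $\|h_i\|^2\le\Lambda_ic_i$. The buckets are independent, so
\[
\E\|\hat g-\E\hat g\|^2\le\frac1\tau\sum_{i=1}^n\frac{\|h_i\|^2}{n^2p_i}
=\frac{\bar c}{\tau}\cdot\avg\frac{\|h_i\|^2}{c_i}\le\frac{J\bar cL}{\tau}.
\]
To bound the mean, fix $l$ and treat the $\omega_{il}$ as constants. Both
$F_l=\avg\omega_{il}f_i$ and $P-F_l$ are convex, so $F_l$ is $L_P$-smooth. By
cocoercivity of $\nabla F_l$,
\[
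\Big\|\avg h_i\Big\|^2\le J\sum_{l=1}^J\Big\|\avg\omega_{il}d_{il}\Big\|^2
\le JL_P\sum_{l=1}^J\avg\omega_{il}e_{il}\le JL_P\bar c .
\]
Hence $\|\E\hat g\|^2\le2\|\nabla P(0)\|^2+2JL_P\bar c$, and adding the variance
finishes the proof.\qed

\subsection{Five lemmas}

The first lemma bounds the total budget.

\begin{lemma}\label{lem:budget}
For every $x\in Q$,
\begin{equation}\label{eq:G}
\avg G_i(x)\le\Delta+\tfrac12B(x).
\end{equation}
At every step of Algorithm~\ref{alg:run} we have $\avg c_{it}\le310\Delta$, and
the conditional second moment of $\hat g_t$ is at most
$\Gamma^2\eqdef650J\Delta(L/\tau+L_P)$.
\end{lemma}

\begin{proof}
Consider the ray ending at $x$. By \eqref{eq:first} and \eqref{eq:cost},
$\sum_le_{il}\le\Delta+B_i(x)$. Use \eqref{eq:size} with all weights equal to
one, and then the Cauchy--Schwarz inequality over $i$:
\[
\avg G_i(x)\le\rho\sqrt{JL(\Delta+B(x))}=\sqrt{\Delta(\Delta+B(x))}\le\Delta+\tfrac12B(x).
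\]
Whenever budgets are set, $\bar x\in Q$ and
$\ip{\nabla P(\bar x)}{\bar x}\le\Delta$. Thus $B(\bar x)\le2\Delta$ by
\eqref{eq:B}, and the average budget is at most $2(1+2+2+150)\Delta$. The last
claim follows from Theorem~\ref{thm:var} and $\|\nabla P(0)\|^2\le2L_P\Delta$.
\end{proof}

The next lemma describes the bias of clipping. Overshoot does no harm to an
example whose budget is at least $2B_i(z)$, where $z$ is a comparison point that
we are free to choose.

\begin{lemma}\label{lem:bias}
Let $w\in Q$, $c\ge2\Delta$, $g=\nabla f_i(0)+h_i(w,c)$ and $m=m_i(w,c)$. For all
$u,z\in\R^d$,
\[
\ip{g}{w-u}\ge\ip{\nabla f_i(z)}{w}+f_i(0)-f_i(u)-2B_i(z)+\big(\tfrac c2-B_i(z)\big)m .
\]
\end{lemma}

\begin{proof}
Let $s$ be as in Definition~\ref{def:clip}. If $s=J$, then $g=\nabla f_i(w)$ and
$m=0$. The claim follows from $\ip{g}{w-u}\ge f_i(w)-f_i(u)$, inequality
\eqref{eq:tangent} at the point $w$, and $B_i(z)\ge0$.

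Let $s<J$ and $\omega=\omega_{i,s+1}$. Then $w=(m+2)x_s$ and
$g=(1-\omega)\nabla f_i(x_s)+\omega\nabla f_i(x_{s+1})$. Put
$a=B_i(x_s)+\omega e_{i,s+1}$. By \eqref{eq:cost} and \eqref{eq:first},
$a\ge c-e_{i1}\ge c/2$. By \eqref{eq:tangent} and \eqref{eq:cost},
\[
\ip gu\le f_i(u)-f_i(0)+B_i(x_s)+2\omega e_{i,s+1}\le f_i(u)-f_i(0)+2a .
\]
Since $s\ge1$, we have $x_{s+1}-x_s=x_s$. So \eqref{eq:three} gives
\[
\ip{g}{x_s}=\ip{\nabla f_i(x_s)}{x_s}+\omega e_{i,s+1}\ge\ip{\nabla f_i(z)}{x_s}+a-B_i(z).
\]
Multiply this inequality by $m+2$, subtract the previous one, and use $a\ge c/2$.
\end{proof}

The overshoot can be very large, and multiplicative reweighting is slow when its
payoffs are large. The short-term part of the budget lets us cap the overshoot at
$W$.

\begin{lemma}\label{lem:cap}
In the setting of Lemma~\ref{lem:bias}, suppose that $\|w-\bar w\|\le r$ and that
$c\ge2(B_i(\bar x)+G_i(\bar x)+\xi)$, where $\bar x=\bar w/W$ and $\xi\ge0$. Then
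\[
\ip{g}{w-u}\ge\ip{\nabla f_i(z)}{w}+f_i(0)-f_i(u)-2B_i(z)
+\big(\xi-B_i(z)-G_i(z)\big)\min\{m,W\}.
\]
\end{lemma}

\begin{proof}
For $m\le W$ this is implied by Lemma~\ref{lem:bias}. For $m>W$, apply that lemma
with $\bar x$ in place of $z$. Since $c/2-B_i(\bar x)\ge G_i(\bar x)+\xi\ge0$, we
obtain
\[
\ip{g}{w-u}\ge\ip{\nabla f_i(\bar x)}{w}+f_i(0)-f_i(u)-2B_i(\bar x)+\big(G_i(\bar x)+\xi\big)W .
\]
Write $w=W\bar x+(w-\bar w)$. By \eqref{eq:three} and $\|w-\bar w\|\le W\rho$,
\[
\ip{\nabla f_i(z)-\nabla f_i(\bar x)}{w}\le W\big(B_i(z)-B_i(\bar x)\big)+W\big(G_i(z)+G_i(\bar x)\big).
\]
Together these give
\[
\ip{g}{w-u}\ge\ip{\nabla f_i(z)}{w}+f_i(0)-f_i(u)+(W-2)B_i(\bar x)+\big(\xi-B_i(z)-G_i(z)\big)W,
\]
which implies the claim because $W\ge2$.
\end{proof}

From here on we analyze Algorithm~\ref{alg:run} without the limit on the number
of moves. We show at the end that the limit is respected on the event of success.
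Let $\nu$ be the number of moves. Let $g_t=\nabla P(0)+\avg h_i(w_t,c_{it})$ be the
conditional mean of $\hat g_t$, let $m_{it}=\min\{m_i(w_t,c_{it}),W\}$, and put
\[
\mathcal R\eqdef\frac1T\sum_{t=1}^T\ip{g_t}{w_t-w^*},\qquad
M\eqdef\max_i\frac1T\sum_{t=1}^Tm_{it},\qquad
V\eqdef\frac1T\sum_{t=1}^T\sum_{i=1}^nq_{it}m_{it}.
\]

\begin{lemma}\label{lem:regret}
The number $\nu$ is finite, and there is a random variable $Z\ge0$ with
$\E Z\le\Delta/40$ such that
\[
\mathcal R+\frac{r^2\nu}{4\eta T}\le Z .
\]
\end{lemma}

\begin{proof}
We track $\Phi=\|w-w^*\|^2+\|\bar w-w^*\|^2$, which is initially at most $2R^2$.
A gradient step adds at most
$-2\eta\ip{\hat g_t}{w_t-w^*}+\eta^2\|\hat g_t\|^2$ to $\Phi$. A move to the
midpoint decreases $\Phi$ by $\frac12\|w-\bar w\|^2\ge r^2/2$.

Consider a move in the while loop, so that $w=\bar w$ and
$\sigma\eqdef\ip{\nabla P(\bar x)}{\bar x}>\Delta$. By convexity,
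$P(\bar x)-P^*\le P(0)+\sigma-P^*\le2\sigma$, and hence
$\|\nabla P(\bar x)\|^2\le4L\sigma$. Also,
\[
\ip{\nabla P(\bar x)}{\bar w-w^*}=(W-1)\sigma+\ip{\nabla P(\bar x)}{\bar x-w^*}\ge W\sigma/2 .
\]
Since $J\ge16$, it follows that
\[
\Big\langle\frac{\nabla P(\bar x)}{\|\nabla P(\bar x)\|},\bar w-w^*\Big\rangle
\ge\frac W4\sqrt{\frac\Delta L}\ge r .
\]
So this move decreases $\Phi$ by at least $2r^2$. In particular, every while loop
terminates.

Summing all changes of $\Phi$ and dividing by $2\eta T$ proves the inequality with
\[
Z=\frac{R^2}{\eta T}+\frac{\eta}{2T}\sum_{t=1}^T\|\hat g_t\|^2
+\frac1T\Big|\sum_{t=1}^T\ip{g_t-\hat g_t}{w_t-w^*}\Big| .
\]
The last sum is a martingale whose increments have second moment at most
$4R^2\Gamma^2$. The choice of $T$ gives
$\Gamma^2/(\mu T)\le6.5\cdot10^{-6}\Delta$. Therefore
\[
\E Z\le\frac{\Delta}{120}+\frac{120\,\Gamma^2}{\mu T}+2\sqrt{\frac{2\Delta\Gamma^2}{\mu T}}\le\frac\Delta{40}.\qedhere
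\]
\end{proof}

The last lemma says that the audits protect all examples simultaneously.

\begin{lemma}\label{lem:audit}
$\E M\le2\,\E V+1/100$.
\end{lemma}

\begin{proof}
The audits divide the steps into $K$ blocks of equal length, and $q_{it}$ is a
constant $q_i^{(j)}$ on block $j$. Let $b_{ij}=m_{it'}/W\in[0,1]$ be the value
used in the $j$th audit, and let $\varphi_{ij}$ be the average of $m_{it}/W$ over
block $j$. Given everything that precedes this audit, $b_{ij}$ has mean
$\varphi_{ij}$. Since $1/(1+b)\le1-b/2$ on $[0,1]$, the conditional mean of
$1/(1+b_{ij})$ is at most $e^{-\varphi_{ij}/2}$. Hence
\[
Y_i\eqdef\prod_{j=1}^K\frac{e^{\varphi_{ij}/2}}{1+b_{ij}}\qquad\text{satisfies}\qquad\E Y_i\le1 .
\]
The final weights are $\pi_i=\prod_j(1+b_{ij})$, and the $j$th audit multiplies
the sum of the weights by $1+\sum_iq_i^{(j)}b_{ij}$. Thus
\[
\frac{KM}{2W}=\max_i\ln(Y_i\pi_i)\le\ln\sum_iY_i+\ln n+\sum_{j=1}^K\sum_{i=1}^nq_i^{(j)}b_{ij}.
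\]
Taking expectations and using Jensen's inequality, we get
$\frac K{2W}\E M\le2\ln n+\frac KW\E V$. It remains to note that
$K\ge400W\ln n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider one run with $\Delta_0\eqdef P(0)-P^*\le\Delta$, and let
$\hat w=\frac1T\sum_tw_t$. Apply Lemma~\ref{lem:cap} to every example and every
step, with $u=w^*$ and $\xi=150n\Delta q_{it}$. Average over $i$ and $t$, and use
\eqref{eq:G}. On every sample path and for every $z\in Q$, this gives
\begin{equation}\label{eq:master}
\mathcal R\ge\ip{\nabla P(z)}{\hat w}+\Delta_0-2B(z)+150\Delta V-M\big(\Delta+\tfrac32B(z)\big).
\end{equation}
We use \eqref{eq:master} twice.

First take $z=w^*$. Then $\nabla P(z)=0$ and $B(z)=\Delta_0\le\Delta$, so
\begin{equation}\label{eq:star}
\mathcal R\ge\Delta\big(150V-1-\tfrac52M\big).
\end{equation}
By Lemmas~\ref{lem:regret} and~\ref{lem:audit},
$150\,\E V\le1+\frac1{40}+\frac52\big(2\,\E V+\frac1{100}\big)$. Thus
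$\E V\le1.05/145$, and then $\E M\le1/40$. By Markov's inequality, the event
\[
\mathcal A\eqdef\{M\le1/4\text{ and }Z\le\Delta/4\}
\]
has probability at least $4/5$. On $\mathcal A$, \eqref{eq:star} gives
$Z-\mathcal R\le2\Delta$. By Lemma~\ref{lem:regret} and $W^3=8\kappa$,
\[
\nu\le\frac{8\eta T\Delta}{r^2}=\frac{1920J\kappa}{W^2}=240JW\le K .
\]
So on $\mathcal A$ the run is not stopped early. This balance between
$\tilde O(\kappa/W^2)$ moves and $\tilde O(W)$ audits is the source of the cube
root.

Next take $z=\hat w/3$, the output of the run. By \eqref{eq:B},
$\ip{\nabla P(z)}{\hat w}=3(B(z)+P(z)-P(0))$. On $\mathcal A$ the total
coefficient of $B(z)$ in \eqref{eq:master} is $1-\frac32M\ge0$, and therefore
\[
\tfrac14\Delta\ge\mathcal R\ge3\big(P(z)-P(0)\big)+\Delta_0-\tfrac14\Delta .
\]
This rearranges to $P(z)-P^*\le\frac23\Delta_0+\frac16\Delta\le\frac56\Delta$.

A stage that starts with a valid bound $\Delta$ thus ends with a valid bound,
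except with probability $5^{-\ln(S/\delta)}\le\delta/S$. With probability at least
$1-\delta$ all stages succeed, and the final error is at most
$(5/6)^S\Delta^{(0)}\le\epsilon$.

A run makes at most $T$ steps of $J+1$ rounds each, $K$ audits of $J+1$ passes
each, and $K$ moves of $O(1)$ passes each. Since $K=O(J\kappa^{1/3})$,
$T=O(K+J(\kappa/\tau+\kappa_P))$ and $\tau\le n$, the bound on the number of
rounds follows. Finally, $\tau\le n/\kappa^{2/3}$ implies
$\kappa_P\le\kappa\le n\kappa^{1/3}/\tau$.\qed

\subsection{Proof of Corollary~\ref{cor:acc}}

The method never increases $P$, so taking $\delta$ small turns
Theorem~\ref{thm:main} into a guarantee in expectation. With $\tau=1$, this
settles the case $\kappa\le n^{3/2}$.

For larger $\kappa$ we use the accelerated proximal point theorem of Frostig, Ge,
Kakade and Sidford \cite{FGKS}. Let $\lambda\ge2\mu$. Suppose that for every $x$,
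a subroutine started at $x$ reduces the suboptimality in
$P+\frac\lambda2\|\cdot-x\|^2$ by the factor $4((2\lambda+\mu)/\mu)^{3/2}$ in
expectation. The theorem states that
$O(\sqrt{\lambda/\mu}\,\log(\Delta^{(0)}/\epsilon))$ calls of the subroutine then
give expected accuracy $\epsilon$ for $P$.

Take $\lambda=2L/n^{3/2}$ and add the quadratic term to every $f_i$. By
subadditivity, the subproblem satisfies \eqref{eq:assumption} with $L+\lambda$, so
its condition number is $O(n^{3/2})$. The gradient-based initial bound
overestimates its suboptimality by at most this condition number. By
Theorem~\ref{thm:main}, one call therefore costs $\tilde O(n^{3/2})$ evaluations.
The total is $\tilde O(n^{3/2}\sqrt{\kappa/n^{3/2}})=\tilde O(n^{3/4}\sqrt\kappa)$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{The instance and two lemmas}

Fix an integer $k\ge1$, orthonorm al vectors $v_1,\dots,v_{k+1}\in\R^d$, and
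\emph{hosts} $\iota_1,\dots,\iota_k\in[n]$, not necessarily distinct. Let
$\beta=16k^2$ and $\zeta=1/(2n\beta k)$, and define the \emph{links}
\[
\chi_j(w)\eqdef\ip{v_j-v_{j+1}}{w}-\zeta\|w\|,\qquad j\in[k].
\]
For $(w,y)\in\R^d\times\R$ and $H$ as in \eqref{eq:H}, put
\begin{equation}\label{eq:hard}
f_i(w,y)=\|w\|^2+y^2-\ip{v_1}{w}+\frac{n\beta}2\sum_{j:\,\iota_j=i}\chi_j(w)_+^2+9n\beta H(y-i).
\end{equation}
The last term serves only to make the smoothness constants equal.

\begin{lemma}\label{lem:class}
Each $f_i$ is $1$-strongly convex, and its smallest smoothness constant is
$2+9n\beta$. If there are $h$ distinct hosts, then \eqref{eq:assumption} holds
with $L=290k^2h$.
\end{lemma}

\begin{proof}
The function $\frac12(\chi_j)_+^2$ has a Lipschitz gradient, which vanishes where
$\chi_j\le0$. Where $\chi_j>0$, its Hessian is
\[
a_ja_j^\top-\zeta\frac{\chi_j(w)}{\|w\|}\Big(I-\frac{ww^\top}{\|w\|^2}\Big),
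\qquad a_j=v_j-v_{j+1}-\zeta\frac{w}{\|w\|}.
\]
Here $\chi_j(w)/\|w\|\le2$, and the matrix with columns $a_1,\dots,a_k$ has norm
at most $2+\zeta\sqrt k\le3$. So any sum of these Hessians over a subset of $[k]$
lies between $-2k\zeta I$ and $9I$. It follows that $f_i$ without its last term is
$1$-strongly convex. It is $(2+9n\beta)$-smooth if $i$ is a host and $2$-smooth
otherwise. Since $f_i$ is separable in $w$ and $y$, and its curvature in $y$ has
maximum $2+9n\beta$, the first claim follows. The last terms in \eqref{eq:hard}
satisfy \eqref{eq:assumption} with constant $9\beta$. By subadditivity we may take
$L=2+9\beta(h+1)\le290k^2h$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\ip{v_{k+1}}{w}\le\zeta\|w\|$, then $P(w,y)-P^*>\frac12(P(0)-P^*)$.
\end{lemma}

\begin{proof}
We have $P(0)=0$. At $w=\frac1{2(k+1)}\sum_jv_j$ and $y=0$ no link is positive, so
$P^*\le-\frac1{4(k+1)}\le-\frac1{8k}$. For $w$ as in the statement,
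$s\eqdef\sum_j\chi_j(w)\ge\ip{v_1}{w}-2k\zeta\|w\|$. Since
$\sum_j\chi_j(w)_+^2\ge s_+^2/k$,
\[
P(w,y)\ge\|w\|^2-2k\zeta\|w\|-s+\frac{\beta}{2k}s_+^2
\ge-k^2\zeta^2-\frac1{32k}>-\frac1{16k}\ge\frac{P^*}2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw the orthonormal vectors uniformly at random, independently of the hosts.
Consider a method that makes at most $N\le nk/16$ evaluations, and fix its
internal randomness.

We first run it against a modified oracle with a counter $\ell$, initially $1$.
When example $i$ is evaluated, this oracle omits from \eqref{eq:hard} all links
with $j>\ell$. If $\ell\le k$ and $i=\iota_\ell$, it then increases $\ell$ by one.

Given the hosts, while the counter equals $\ell$ the transcript depends only on
$v_1,\dots,v_\ell$. Conditionally on these vectors and the transcript, each $v_j$
with $j>\ell$ is uniform on the unit sphere of a subspace of dimension at least
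$d-k$. If $(w,y)$ is the next query point or the output, Chebyshev's inequality
bounds the probability of $|\ip{v_j}{w}|>\zeta\|w\|/2$ by $4/(\zeta^2(d-k))$. For
$d$ large enough in terms of $n$ and $k$, a union bound shows that this never
happens, except with probability $1/12$.

Outside the exceptional event, every omitted link is nonpositive at the query
point. The modified answers are then the true ones, so the true run and the
modified run coincide. By Lemma~\ref{lem:gap}, the method can then succeed only if
the counter reaches $k+1$. It remains to show that in the modified run this has
probability at most $1/4$.

(a) Let the hosts be independent and uniform on $[n]$. When the counter reaches
$\ell$, the transcript is independent of $\iota_\ell$. The method then follows a
sequence of indices that does not depend on $\iota_\ell$ until it hits
$\iota_\ell$. So the probability that this phase ends within $n/8$ evaluations is
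at most $1/8$. If all $k$ phases end within $nk/16$ evaluations in total, at least
$k/2$ of them are that short. By Markov's inequality this has probability at most
$1/4$. There are at most $\min\{k,n\}$ distinct hosts, so Lemma~\ref{lem:class}
allows
\[
k=\Big\lfloor\max\Big\{(\kappa/290)^{1/3},\ \sqrt{\kappa/(290n)}\Big\}\Big\rfloor .
\]

(b) Let all hosts equal a single index, uniform on $[n]$. A fixed sampling
evaluates this index at most $k/16$ times in expectation, while the counter needs
$k$ such evaluations to reach $k+1$. This has probability at most $1/16$.
Lemma~\ref{lem:class} allows $k=\lfloor\sqrt{\kappa/290}\rfloor$.

In both cases $k\ge1$, and $nk/16$ has the stated order.\qed

\end{document}
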